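\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\bm}{b_{\max}}

\begin{document}

\title{Budget-Constrained Auctions with Pareto Optimal Refined Equilibria and Quadratic Revenue Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hafalir, Ravi, and Sayedi sell a divisible good to budget-constrained bidders by a mechanism, Sort-Cut, whose refined ex-post Nash equilibria are nearly Pareto optimal and raise at least $R^*-\bm$. Here $R^*$ is the market clearing revenue and $\bm<R^*$ is the largest budget. We show that the adaptive clinching auction, with a new rule for ties, always has a refined equilibrium. Every such equilibrium is exactly Pareto optimal and raises at least
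\[
(R^*-\bm)\Bigl(1+\ln\frac{R^*}{R^*-\bm}\Bigr)\ \ge\ R^*-\frac{\bm^2}{R^*}.
\]
Among mechanisms that share four properties of Sort-Cut, the expression on the left is the best continuous guarantee that is robust to approximate equilibrium. The improvement requires misreporting. At truthful announcements, every individually rational mechanism in which understating is unprofitable can lose $(2-\sqrt3)\,\bm$, however large the market.

\medskip\noindent\textbf{Keywords:} Multi-Unit Auctions, Budget Constraints, Clinching, Lower Bounds
\end{abstract}

\section{Introduction}

Suppose that a search engine has a day's clicks on some query to sell, and that each advertiser has a value per click and a budget for the day. If the search engine knew these numbers, it could post the price at which demand meets supply. The outcome would be Pareto optimal, and the search engine would collect the \emph{market clearing revenue} $R^*$. Since it must ask for the numbers, the advertisers can push this price down by understating them.

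Hafalir, Ravi, and Sayedi (2009), henceforth HRS, respond by tolerating lies in one direction. In their mechanism, Sort-Cut, understating never pays, and overstating can only help the auctioneer. They study the pure Nash equilibria of the complete-information game, and call an equilibrium \emph{refined} if it avoids certain unreasonable understatements. They prove two guarantees for these equilibria. Revenue is at least $R^*-\bm$, where $\bm$ is the largest budget, and the outcome is Pareto optimal except that one bidder may be misplaced. For Sort-Cut, neither qualification can be removed.

In this paper, we ask how far the two guarantees can be improved under the same solution concept. We use the adaptive clinching auction of Dobzinski et al.\ (2012) with a new rule for ties, and call the resulting mechanism \emph{Clinch-Cut}. It always has a refined equilibrium (Theorem~\ref{t:exist}). Every refined equilibrium is exactly Pareto optimal (Theorem~\ref{t:po}). If $\sigma=\bm/R^*<1$, every refined equilibrium raises at least the fraction
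\[
(1-\sigma)\Bigl(1+\ln\frac1{1-\sigma}\Bigr)=1-\frac{\sigma^2}{2}-\frac{\sigma^3}{6}-\cdots
\]
of $R^*$ (Theorem~\ref{t:rev}), where Sort-Cut guarantees $1-\sigma$. When the largest budget is $1\%$ of $R^*$, the loss falls from $1\%$ to about $0.005\%$. If budgets stay bounded as $R^*$ grows, even the absolute loss vanishes.

The idea is as follows. The clinching auction loses revenue because winners buy some units early, at low prices. These discounts can add up to a constant fraction of a budget. A bidder who announces a very large budget, however, prevents her rivals from buying early, and this makes her own units cheaper. Our rule for ties lets her do so while keeping her quantity unchanged. In equilibrium, therefore, at most one bidder has a discount, and a single discount is of order $\bm^2/R^*$. The rule for ties is needed: with a fixed priority order, the loss can remain of order $\bm$ (Example~\ref{e:tie}).

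We then prove a matching lower bound (Theorem~\ref{t:lb}). It covers the mechanisms that, like Sort-Cut and Clinch-Cut, have four properties:
\begin{enumerate}
\item They are individually rational and Pareto optimal for the announced types, with nonnegative payments.
\item They do not reward understating.
\item The value of a bidder who can afford the whole supply is a price floor for her rivals.
\item The gain from overstating a value vanishes as that value approaches the highest rival value.
\end{enumerate}
In this generality the bound concerns $\varepsilon$-equilibria with $\varepsilon\to0$, for which our guarantee also holds. For mechanisms with a single partial winner and integer $1/\sigma$, it holds in every exact refined equilibrium of a symmetric market, without the fourth property. Finally, no individually rational truthful mechanism can match the guarantee in large markets (Theorem~\ref{t:truth}).

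Section 2 presents the model and the mechanism. Section 3 proves the guarantees, Section 4 proves the lower bounds, and Section 5 discusses what remains open.

\subparagraph{Related Literature}

The closest work is HRS, from which we take the model, the equilibrium refinement, and the benchmark. Our Theorems~\ref{t:rev} and~\ref{t:po} improve on the guarantees in their Theorems 3 and 2, respectively. The idea of letting overstatement work for the auctioneer is theirs.

Dobzinski et al.\ (2012) adapt the clinching auction of Ausubel (2004) to budgets. They show that it is truthful and Pareto optimal when budgets are public, and that its revenue approaches that of a single-price seller in large markets. They also show that no deterministic, anonymous, individually rational auction without subsidies is both truthful and Pareto optimal when budgets are private. Borgs et al.\ (2005) and Abrams (2006) give up Pareto optimality and obtain revenue guarantees by random sampling. All these guarantees are evaluated at truthful announcements.

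Bhattacharya et al.\ (2010) define the clinching auction for a divisible good and many bidders. They prove that understating a budget does not pay, and that all clinching bidders have the same remaining budget. Goel et al.\ (2013) show that what a bidder holds plus what she can still afford varies continuously with the price. Our one-equation description of the auction builds on these two structural observations. The incentive properties in Proposition~\ref{p:basic} are due to Dobzinski et al.\ and Bhattacharya et al.; we include short proofs because our rule for ties differs. Charging a bidder the area under her residual supply curve, as in Section 3, goes back to Vickrey (1961).

Two earlier papers recover Pareto optimality with private budgets by other means. Bhattacharya et al.\ (2010) randomize payments and assume that exceeding a budget is infinitely costly. Baisa (2018) assumes full-support beliefs about rivals' types and deletes weakly dominated strategies. In our setting payments are deterministic, bidders know one another's announcements, and they do overstate their budgets. We know of no earlier revenue analysis of these equilibria for the clinching auction.

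Hurwicz (1979) and Dubey (1982) obtain Walrasian outcomes as Nash equilibria of games with other kinds of messages. Our lower bound on equilibrium revenue concerns direct mechanisms with the properties listed above, and says nothing about such games.

\section{The Model and Clinch-Cut}

An auctioneer sells $m>0$ divisible units to $n\ge2$ bidders. Bidder $i$ has a budget $b_i>0$ and a value $v_i>0$. If she receives $x_i$ units and pays $p_i$, her utility is $v_ix_i-p_i$ when $p_i\le b_i$ and $-C$ otherwise, where $0<C\le\infty$. She is a \emph{winner} if $x_i>0$. A mechanism maps announced types to allocations and payments. As in HRS, we use the no-trade characterization of Dobzinski et al.\ (2012): an outcome within budgets is \emph{Pareto optimal} if all units are sold, and $p_l=b_l$ whenever $v_l>v_i$ for some winner $i$.

\begin{definition}
A profile of announcements is an (ex-post Nash) \emph{equilibrium} if no bidder gains by changing her announcement. It is an \emph{$\varepsilon$-equilibrium} if no bidder gains more than $\varepsilon$. An equilibrium is \emph{refined} if nobody understates her budget, and anybody who understates her value also overstates her budget and is strictly better off than she would be by announcing her true type.
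\end{definition}

Write $y^+=\max\{y,0\}$, and write $f(t-)$ for a left limit. Bidder $i$ is \emph{active} at price $t$ if $v_i>t$. Let $D(t)$ be the total budget of the active bidders, and let $D_{-i}(t)$ be the same total without $i$. The market clearing price and revenue are
\[
p^*=\min\{t>0:D(t)\le mt\},\qquad R^*=mp^*.
\]
Note that $D(t)\ge R^*$ for all $t<p^*$. Our guarantee is given by the following function, defined for $r>\beta>0$:
\begin{equation}\label{e:psi}
\psi(r,\beta)=(r-\beta)\Bigl(1+\ln\frac r{r-\beta}\Bigr)
=r-\int_0^{r/m}\Bigl(m-\frac{r-\beta}t\Bigr)^+dt .
\end{equation}
Expanding the logarithm gives $r-\psi(r,\beta)=r\sum_{k\ge2}\frac{(\beta/r)^k}{k(k-1)}$, which lies between $\beta^2/(2r)$ and $\beta^2/r$.

We now describe the mechanism, so $(b_i,v_i)$ denotes an announcement. Let $\rho$ be the continuous function that equals $mt$ for small $t$ and, away from the announced values, satisfies
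\begin{equation}\label{e:ode}
\frac{d}{dt}\,\frac{\rho(t)}t=-\frac1{t^2}\sum_{i=1}^n a_i(t),
\qquad a_i(t)=\bigl(\rho(t)-D_{-i}(t)\bigr)^+ .
\end{equation}
Define
\[
g_i(t)=t\int_0^t\frac{a_i(z)}{z^2}\,dz,\qquad
q_i(t)=\frac{a_i(t)+g_i(t)}t,\qquad E(t)=D(t)-\rho(t),
\]
and let $G=\sum_ig_i$ and $G_{-i}=G-g_i$. Then
\[
\rho(t)=mt-G(t),\qquad g_i(t)=\int_0^tq_i(z)\,dz.
\]
Less formally, when a rising price reaches $t$, bidder $i$ has bought $q_i(t)$ units for $a_i(t)$ dollars. Her \emph{discount} relative to the current price is $g_i(t)$. Selling all remaining units at price $t$ would bring revenue to $\rho(t)$.

\begin{definition}[Clinch-Cut]
The \emph{stopping price} is $\tau=\min\{t>0:\rho(t)\ge D(t)\}$. Bidders with $v_i>\tau$ pay $b_i$, and bidders with $v_i<\tau$ pay nothing. The set $T$ of bidders with $v_i=\tau$ pays $Q=\rho(\tau)-D(\tau)$, divided as follows. Let $j$ have the largest budget in $T$, taking the lowest index if there are several. Put
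\[
M=m\tau+\sum_{l\ne j}b_l,\qquad \lambda=\min\bigl\{1,(2-b_j/M)^+\bigr\}.
\]
Bidder $j$ pays
\begin{equation}\label{e:tierule}
p_j=\lambda\min\{Q,b_j\}+(1-\lambda)\Bigl(Q-\sum_{l\in T\setminus\{j\}}b_l\Bigr)^+ .
\end{equation}
The other members of $T$ pay $Q-p_j$ in index order, each up to her budget. Every bidder $i$ receives $x_i=(p_i+g_i(\tau))/\tau$ units.
\end{definition}

Since $D(\tau)\le\rho(\tau)\le D(\tau-)$, these payments fit the announced budgets. Revenue is $\rho(\tau)$, and exactly $m$ units are sold. Rule (\ref{e:tierule}) is the only departure from the adaptive clinching auction. A budget above $M$ can never bind, so the rule uses it to let its owner choose her share of the tie.

\begin{proposition}\label{p:path}
\begin{enumerate}
\item[(a)] The function $\rho$ is well defined, $0<\rho(t)\le mt$, and $\rho(t)$ is nondecreasing in every announced budget and value. The stopping price is one of the announced values.
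\item[(b)] On $(0,\tau)$, the functions $\rho$ and $a_i$ are nondecreasing, and $\rho$ is strictly increasing while two bidders are active. On this interval,
\begin{align}
t\rho'(t)&=\sum_{i\text{ active}}\min\{b_i,E(t)\}-E(t)\quad\text{away from the announced values},\label{e:slope}\\
q_i(t)&=\Bigl(m-\frac{D_{-i}(t)+G_{-i}(t)}t\Bigr)^+ .\label{e:q}
\end{align}
\item[(c)] We have $a_i(\tau-)\le p_i\le a_i(\tau)$, and $q_i(t)\le x_i$ for $t<\tau$. If $t<t'\le\tau$ and $a_i(t)>0$, then $x_i-q_i(t)\ge(\rho(t')-\rho(t))/t'$.
\end{enumerate}
\end{proposition}

\begin{proof}See the Appendix.\end{proof}

Next we state precisely the four properties from the Introduction.
\begin{enumerate}
\item[(A1)] For the announced types, $0\le p_i\le\min\{b_i,v_ix_i\}$ and the outcome is Pareto optimal.
\item[(A2)] Whatever the others announce, no bidder gains by understating her budget, her value, or both.
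\item[(A3)] If bidder $j$ announces $b_j>mv_j$, then $p_i\ge v_jx_i$ for all $i\ne j$.
\item[(A4)] Fix a bidder's budget and her rivals' announcements, and let $V$ be the highest value among the latter. The supremum of her gain from overstating only her value tends to zero as her true value increases to $V$.
\end{enumerate}
Property (A3) is the second-price principle, required only of bidders whose budgets are irrelevant. Property (A4) excludes a prize for naming the highest value.

\begin{proposition}\label{p:basic}
Clinch-Cut and Sort-Cut satisfy (A1)--(A4).\footnote{Sort-Cut has a small floor price, which is understood to lie below every value that can be announced. The proof of Theorem~\ref{t:lb} only uses deviations to values above $(r-\beta)/m$, so a sufficiently small floor does not affect it.} In Clinch-Cut, no announcement with a budget at most the true one is better than the truth, and revenue is nondecreasing in the announcements.
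\end{proposition}

\begin{proof}See the Appendix.\end{proof}

\section{Incentives, Revenue, and Pareto Optimality}

\subsection{Incentives}

We first determine what a bidder can achieve when all announcements are open to her. Given her rivals' announcements, define the \emph{residual supply} of bidder $i$, its integral, and the cost of $x\in[0,m]$ units along it:
\[
s_i(t)=\Bigl(m-\frac{D_{-i}(t)}t\Bigr)^+,\qquad
S_i(t)=\int_0^ts_i(z)\,dz,\qquad
K_i(x)=\int_0^\infty\bigl(x-s_i(z)\bigr)^+dz .
\]
The function $s_i$ is nondecreasing and right-continuous, and equals $m$ for large $t$. Hence $K_i$ is finite and nondecreasing, and
\begin{equation}\label{e:dual}
K_i(x)\ge tx-S_i(t),\quad\text{with equality if and only if } s_i(t-)\le x\le s_i(t).
\end{equation}
The next two propositions show that a bidder never pays less than $K_i$, and that she can always pay exactly $K_i$.

\begin{proposition}\label{p:cost}
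For all announcements, $x_i\le m-D_{-i}(\tau)/\tau$ and
\begin{equation}\label{e:gap}
p_i-K_i(x_i)=\int_0^\tau\bigl(\min\{s_i(t),x_i\}-q_i(t)\bigr)\,dt,
\end{equation}
where the integrand is nonnegative. If $p_i=K_i(x_i)$ and $0<x_i<m$, then $q_i(t)=s_i(t)<x_i$ for all $t<\tau$.
\end{proposition}

\begin{proof}
Each rival $l$ with $v_l>\tau$ receives at least $b_l/\tau$ units, which gives the first claim. Thus $x_i\le s_i(\tau)$, and $K_i(x_i)=\int_0^\tau(x_i-\min\{s_i,x_i\})$. Also $p_i=\tau x_i-g_i(\tau)=\int_0^\tau(x_i-q_i)$. Subtracting gives (\ref{e:gap}). The integrand is nonnegative by (\ref{e:q}) and Proposition~\ref{p:path}(c).

Suppose that $0<x_i<m$. There are then at least two winners, and winners announce values of at least $\tau$. So $\rho$ is strictly increasing on $(0,\tau)$. Let $t<\tau$. If $a_i(t)=0$, then $q_i(t)=0<x_i$. If $a_i(t)>0$, then $q_i(t)<x_i$ by Proposition~\ref{p:path}(c). When $p_i=K_i(x_i)$, the right-continuous integrand vanishes on all of $(0,\tau)$, and this forces $s_i=q_i$ there.
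\end{proof}

\begin{proposition}\label{p:attain}
Fix the announcements of $i$'s rivals. Suppose that $D_{-i}(t)\le mt$ and $s_i(t-)\le x\le s_i(t)$. Then for some $B>mt$, announcing $(B,t)$ gives bidder $i$ exactly $x$ units for $K_i(x)$ dollars, with $\tau=t$ and $G_{-i}(\tau)=0$. If $x=s_i(t-)$, every sufficiently large $B$ works. In particular, she can buy any $x\in[0,m]$ for $K_i(x)$.
\end{proposition}

\begin{proof}
Let $M=mt+\sum_{l\ne i}b_l$ and $B\ge M$. For $z<t$ we have $\rho(z)\le mz<B$. Hence $\tau\ge t$, and $a_l(z)=0$ for all $l\ne i$. By (\ref{e:q}), $q_i=s_i$ on $(0,t)$, so $G(t)=g_i(t)=S_i(t)$. Therefore
\[
\rho(t)-D(t)=ts_i(t)-S_i(t)\ge0,
\]
which shows that $\tau=t$ and $Q=ts_i(t)-S_i(t)<B$.

Bidder $i$ has the largest budget in $T$. The positive part in (\ref{e:tierule}) equals $a_i(t-)=ts_i(t-)-S_i(t)$. It follows that
\[
x_i=\lambda s_i(t)+(1-\lambda)s_i(t-),\qquad p_i=tx_i-S_i(t)=K_i(x_i).
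\]
As $B$ runs from $M$ to $2M$, $\lambda$ runs from $1$ to $0$, and it stays at $0$ afterwards. For the last claim, take the least $t$ with $m-D_{-i}(t)/t\ge x$.
\end{proof}

For the rest of this section, announcements carry hats. The symbols $b_i$, $v_i$, $D$, $p^*$, $R^*$, and $\bm$ refer to true types. The objects $\rho$, $\tau$, $E$, $s_i$, $K_i$, and so on are computed from the announcements.

\begin{proposition}\label{p:eq}
In every equilibrium of Clinch-Cut:
\begin{enumerate}
\item[(a)] $p_i=K_i(x_i)\le b_i$ and $x_i\le s_i(v_i)$ for all $i$.
\item[(b)] If $v_i>\tau$ and $x_i<m$, then $p_i=b_i$.
\item[(c)] If there are at least two winners, then every winner has $v_i\ge\tau$, and at most one bidder has $g_i(\tau)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The truth yields nonnegative utility, so $p_i\le b_i$. By Propositions~\ref{p:cost} and~\ref{p:attain}, $p_i=K_i(x_i)$, and $x_i$ maximizes $v_ix-K_i(x)$ subject to $K_i(x)\le b_i$. If $x_i>s_i(v_i)$, then the quantity $s_i(v_i)$ is affordable, and it is strictly better by (\ref{e:dual}) with $t=v_i$.

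(b) Take $t\in(\tau,v_i)$. By Proposition~\ref{p:cost}, $s_i(t)\ge m-\tau(m-x_i)/t>x_i$. Hence $K_i(x_i+\delta)\le K_i(x_i)+t\delta$ for small $\delta>0$. If $p_i<b_i$, buying $\delta$ more units is affordable and profitable.

(c) By Proposition~\ref{p:cost}, each winner has $q_i=s_i<x_i$ on $(0,\tau)$. Since $x_i\le s_i(v_i)$, it follows that $v_i\ge\tau$. Suppose that $g_i(\tau)>0$ and $g_l(\tau)>0$ with $l\ne i$. Then $i$ is a winner, and for $t$ just below $\tau$ we have $q_i(t)>0$ and $G_{-i}(t)>0$. By (\ref{e:q}), $q_i(t)<s_i(t)$, a contradiction.
\end{proof}

So all winners but at most one pay the same price per unit. We now construct such an equilibrium, in which a single bidder lies.

\begin{theorem}\label{t:exist}
For all true types, Clinch-Cut has a refined equilibrium.
\end{theorem}

\begin{proof}
Let $j$ have the lowest value among the bidders whose values are at least $p^*$, and let everyone else be truthful. For $t\in[p^*,v_j]$ we have $D_{-j}(t)\le mt$, and $D_{-j}(t-)$ is constant on this interval. So $\varphi(t)=ts_j(t-)-S_j(t)$ is continuous there. Since $D_{-j}(p^*-)\ge R^*-b_j$,
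\begin{equation}\label{e:phi}
\varphi(p^*)\le b_j-S_j(p^*).
\end{equation}
Let $t$ be the largest point of $[p^*,v_j]$ with $\varphi(t)\le b_j$. Then $t=v_j$ or $\varphi(t)=b_j$. Bidder $j$ announces $(B,t)$, with $B>b_j$ large. By Proposition~\ref{p:attain}, she receives $x=s_j(t-)$ and pays $\varphi(t)$.

Every other bidder pays $t$ per unit. She spends her budget if her value exceeds $t$, and buys nothing if it is below $t$. By (A3) no announcement gets her a lower price, so she has no profitable deviation.

By Proposition~\ref{p:cost} and (\ref{e:dual}), any outcome $(x',p')$ that $j$ can obtain satisfies $tx'\le p'+S_j(t)$. Thus
\begin{equation}\label{e:best}
v_jx'-p'\le\frac{v_j}tS_j(t)+\Bigl(\frac{v_j}t-1\Bigr)p'.
\end{equation}
Her utility equals the maximum of the right side over $p'\le b_j$. Hence the profile is an equilibrium.

It remains to show that if $t<v_j$, the truth is strictly worse for $j$. In this case $\varphi(t)=b_j$, so $x>0$. Also $x<m$. Otherwise $s_j$ would equal $m$ from some point below $p^*$ onwards, and (\ref{e:phi}) would give $\varphi(t)=\varphi(p^*)<b_j$.

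Suppose that the truth is equally good, and let $\tau'$ be its stopping price. Equality in (\ref{e:best}) forces $p'=b_j=K_j(x)$ and $x'=x$. By Proposition~\ref{p:cost}, $s_j<x$ on $(0,\tau')$. Now $\tau'\ge p^*$, because $D(\tau')\le\rho(\tau')\le m\tau'$, and $\tau'$ is somebody's value. Hence $\tau'\ge v_j>t$. This contradicts $s_j(t)\ge x$.
\end{proof}

\subsection{Revenue}

\begin{theorem}\label{t:rev}
Suppose that $\bm<R^*$.
\begin{enumerate}
\item[(a)] Every refined equilibrium of Clinch-Cut raises at least $\psi(R^*,\bm)$.
\item[(b)] For $0<\varepsilon<C$, every $\varepsilon$-equilibrium in which nobody understates her budget or value raises at least $\psi(R^*,\bm)-2(\varepsilon R^{*2})^{1/3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\psi=\psi(R^*,\bm)$. Below $p^*$ we have $D_{-i}\ge R^*-\bm$. So by (\ref{e:psi}),
\begin{equation}\label{e:one}
S_i(p^*)\le R^*-\psi\qquad\text{whenever }\hat D_{-i}\ge D_{-i}\text{ on }(0,p^*).
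\end{equation}

(a) In a refined equilibrium, a bidder who understates her value has positive utility, so she is a winner. If $i$ is the only winner, her rivals therefore understate nothing. Revenue is then $K_i(m)\ge R^*-S_i(p^*)\ge\psi$, by (\ref{e:dual}) and (\ref{e:one}).

Suppose that there are at least two winners. By Proposition~\ref{p:eq}(b), $D(\tau)\le\rho(\tau)\le m\tau$, so $\tau\ge p^*$. A bidder who understates her value is a winner who pays less than her announced budget. Her announced value is therefore $\tau$, and she is active at all prices below $p^*$. Hence (\ref{e:one}) applies to every bidder. By Proposition~\ref{p:eq}(c), $G(p^*)=g_i(p^*)$ for some $i$. Since $q_i\le s_i$,
\[
\rho(\tau)\ge\rho(p^*)=R^*-g_i(p^*)\ge R^*-S_i(p^*)\ge\psi .
\]

(b) Since nobody understates, $\tau\ge p^*$ and (\ref{e:one}) applies to every bidder. Since $\varepsilon<C$, all payments are within the true budgets, and Proposition~\ref{p:attain} gives $p_i-K_i(x_i)\le\varepsilon$.

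If $G(p^*)=0$, revenue is at least $R^*$. Otherwise, consider the bidders $l$ with $g_l(p^*)>0$. They are winners, so they are active below $\tau$. Let $i$ have the largest announced budget among them, and put $Z=G_{-i}(p^*)\le R^*$. As above, revenue is at least $\psi-Z$. We may assume that $Z>0$.

Let $I=(p^*-Z/(2m),\,p^*)$. Since $G_{-i}'\le G'=m-\rho'\le m$, we have $G_{-i}\ge Z/2$ on $I$. So for each $t\in I$, some $l\ne i$ has $g_l(t)>0$. Then $a_l(t)>0$, which means that $\hat b_i\ge\hat b_l>E(t)$. In particular $a_i(t)>0$, and by (\ref{e:slope}),
\[
t\rho'(t)\ge E(t)\ge R^*-\rho(p^*)=G(p^*)\ge Z .
\]
For $t\in I$, Proposition~\ref{p:path}(c) and (\ref{e:q}) now give
\[
x_i-q_i(t)\ge\frac{Z(p^*-t)}{p^{*2}},\qquad
s_i(t)-q_i(t)=\frac{G_{-i}(t)}t\ge\frac Z{2p^*}\ge\frac{Z(p^*-t)}{p^{*2}}.
\]
Integrating over $I$ in (\ref{e:gap}) yields $\varepsilon\ge Z^3/(8R^{*2})$.
\end{proof}

The following example shows that the theorem fails when ties are broken in a fixed order. Propositions~\ref{p:path}--\ref{p:cost} remain valid in that case, since their proofs do not use how $Q$ is divided.

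\begin{example}\label{e:tie}
There are $k\ge2$ large bidders with (budget, value) equal to $(1,2)$, three small bidders with $(\frac12,1)$, and $m=k+1$ units. Thus $p^*=1$, $R^*=k+1$, and $\bm=1$. Replace (\ref{e:tierule}) by a fixed order that serves the small bidders first, and let everyone be truthful.

Below price $1$ we have $E=k+\frac32-\rho>\frac12$. It reaches $1$ at $t=(k+\frac12)/(k+1)$, and then satisfies $-tE'=(k-1)E+\frac32$. Hence $\rho(1)>k$ and $\tau=1$. The loss $R^*-\rho(1)=E(1-)-\frac12$ tends to $e^{-1/2}-\frac12>0.1$ as $k\to\infty$.

This profile is a refined equilibrium. A small bidder has $s_i=0$ below price $1$, so she never pays less than her value per unit. A large bidder has utility at least $1$, and three kinds of deviation.
\begin{itemize}
\item A budget of at most $1$ does not help, by Proposition~\ref{p:basic}.
\item A value of at most $1$ gets her at most $s_i(1-)=\frac12$ units, since she is served last in a tie at price $1$.
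\item A budget and a value both above $1$ leave $\tau\ge1$ and $\rho(1)>k$. She then pays her announced budget if $\tau=1$, and at least $a_i(1)>1$ if $\tau>1$. Both exceed her true budget.
\end{itemize}
\end{example}

\subsection{Pareto Optimality}

In Sort-Cut, a bidder with a low value can outbid a rival with a higher one, because her marginal price falls as she buys more (HRS, Example 1). Along $K_i$ marginal prices rise, and this source of inefficiency disappears.

\begin{theorem}\label{t:po}
Every refined equilibrium of Clinch-Cut is Pareto optimal for the true types. So is every equilibrium, refined or not, with at least two winners.
\end{theorem}

\begin{proof}
All units are sold. Suppose that there are at least two winners. By Proposition~\ref{p:eq}, every winner has $v_i\ge\tau$, and every bidder with $v_l>\tau$ pays $b_l$. This is the no-trade condition.

Now let $i$ be the only winner in a refined equilibrium. By Proposition~\ref{p:eq}(a), $s_i(v_i)=m$, so no rival announces a value above $v_i$. The rivals have zero utility and hence do not understate their values. Thus $i$ has the highest true value.
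\end{proof}

\section{Other Mechanisms and Clinch-Cut}

We now show that the one discount left in Theorem~\ref{t:rev} is forced by (A1)--(A4). The reason is that a bidder who announces a large budget can claim it in any such mechanism.

\begin{proposition}\label{p:claim}
Let a mechanism satisfy (A1)--(A3). Suppose that the rivals of $j$ announce values of at least $V$, and budgets $b_l$ with sum $d<mV$. Let $j$ announce $(B,t)$ with $B>mV$ and $d/m<t<V$. Then each rival $l$ pays $b_l$ for $b_l/t$ units, and $j$ pays at most $d\ln(mt/d)$ for $m-d/t$ units.
\end{proposition}

\begin{proof}
By (A1) and (A3), each rival gets at most $b_l/t$ units. So $j$ is a winner, and each rival pays $b_l$ by Pareto optimality. The same holds if rival $l$ lowers her announced value to some $t'\in(t,V)$, and then (A1) gives her at least $b_l/t'$ units. Her payment is unchanged, so by (A2) her original announcement also gives her at least $b_l/t'$ units. Letting $t'$ decrease to $t$ determines the allocation.

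Let $W(z)\ge0$ be the utility of $j$ when she truthfully announces $(B,z)$. For $d/m<z<z'<V$, (A2) gives $W(z')\ge W(z)+(z'-z)(m-d/z)$. Summing over finer and finer partitions,
\[
W(t)\ge\int_{d/m}^t\Bigl(m-\frac dz\Bigr)dz=mt-d-d\ln\frac{mt}d .
\]
Since $W(t)=mt-d-p_j$, the bound on $p_j$ follows.
\end{proof}

\begin{theorem}\label{t:lb}
Let $r>\beta>0$, and let a mechanism for $n$ bidders satisfy (A1)--(A3).
\begin{enumerate}
\item[(a)] Suppose that it also satisfies (A4), and that $n\ge r/\beta$. For every $\varepsilon>0$ there is a market with $\bm=\beta$ and $r-\varepsilon<R^*<r$ that has an $\varepsilon$-equilibrium in which nobody understates and revenue is at most $\psi(r,\beta)$.
\item[(b)] Suppose instead that at every profile at most one winner pays less than her announced budget, and that $r=n\beta$. There is a market with $\bm=\beta$ and $R^*=r$ in which every refined equilibrium raises at most $\psi(r,\beta)$.
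\end{enumerate}
\end{theorem}

\begin{proof}
Put $V=r/m$ and $d=r-\beta$. Note that $d\ln(r/d)\le\beta$.

(a) Let the $n-1$ rivals of $j$ have value $V$ and budget $d/(n-1)\le\beta$, and let them be truthful. Let $x(b,w)$ and $p(b,w)$ be the outcome of $j$ when she announces $(b,w)$. Define
\[
W(b,v)=vx(b,v)-p(b,v),\qquad F(b)=\sup_{w}\bigl(Vx(b,w)-p(b,w)\bigr)\le r .
\]
As $v$ increases to $V$, (A2) and (A4) give
\[
F(b)\ge W(b,v)\ge\sup_w\bigl(vx(b,w)-p(b,w)\bigr)-o(1)\ge F(b)-m(V-v)-o(1).
\]
So $W(b,v)\to F(b)$. By (A2), $W$ is nondecreasing in $b$, and hence so is $F$. Choose $B>r$ with $F(B)\ge\sup F-\varepsilon/2$. Then choose $t\in(d/m,V)$ with $mt>r-\varepsilon$ and $W(B,t)\ge F(B)-\varepsilon/2$.

Give $j$ the true type $(\beta,t)$, so that $p^*=t$, and let her announce $(B,t)$. By Proposition~\ref{p:claim}, she pays at most $\beta$. Her utility is thus $W(B,t)\ge\sup F-\varepsilon$, and no announcement gives her more than $\sup F$. Each rival spends her budget at price $t<V$, and by (A3) cannot obtain a lower price. So this is an $\varepsilon$-equilibrium. Its revenue is at most $d+d\ln(r/d)=\psi(r,\beta)$.

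(b) Let all bidders have type $(\beta,V)$, and consider a refined equilibrium. Utilities are nonnegative, so nobody pays more than $\beta$. If some bidder is not a winner, revenue is at most $d\le\psi(r,\beta)$.

Otherwise, all bidders except possibly one, say $j$, pay their announced budgets. These budgets must equal $\beta$, so by the refinement their announced values are at least $V$. By Proposition~\ref{p:claim}, with $t$ increasing to $V$, bidder $j$ can secure utility arbitrarily close to $\beta-d\ln(r/d)=r-\psi(r,\beta)$. Her equilibrium utility is therefore at least this amount. Revenue equals $r$ minus the sum of the utilities, which gives the claim.
\end{proof}

Theorems~\ref{t:rev}(b) and~\ref{t:lb}(a) identify the best guarantee. Call a continuous function $f$ on $\{r>\beta>0\}$ a \emph{robust guarantee} of a mechanism if its $\varepsilon$-equilibria without understatement raise at least $f(R^*,\bm)-o(1)$ as $\varepsilon\to0$. We require this for each $n$, uniformly over markets with bounded $R^*$. Then $\psi$ is a robust guarantee of Clinch-Cut, and every robust guarantee of a mechanism satisfying (A1)--(A4) is at most $\psi$ at every point.

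The market in part (b) also shows that Sort-Cut does lose a whole budget. In any equilibrium, either some bidder wins nothing, or the last-ranked bidder pays only the floor price. Revenue is thus at most $R^*-\bm$ plus $m$ times the floor price.

Finally, we show that a vanishing loss cannot be obtained from truthful announcements. This bound does not require Pareto optimality, or even that all units be sold.

\begin{theorem}\label{t:truth}
Suppose that a mechanism always charges $p_i\le\min\{b_i,v_ix_i\}$, and that no bidder ever gains by understating her value. For all $n\ge2$ and $\beta>0$, there is a market with all budgets equal to $\beta$ and $R^*\ge(n-1)\beta$ in which truthful announcements raise at most $R^*-(2-\sqrt3)\beta$.
\end{theorem}

\begin{proof}
Let $c=2-\sqrt3$, so that $(1-c)^2/2=c$, and let $V=n\beta/m$. Consider the markets in which one bidder $i$ has a value $t\in[(n-1)\beta/m,V]$ and all others have value $V$. In them $R^*=mt$. Suppose that the loss is less than $c\beta$ in all of them. Then bidder $i$ pays at least $mt-(n-1+c)\beta$, so she receives at least $(mt-(n-1+c)\beta)^+/V$ units.

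As in Proposition~\ref{p:claim}, her utility at $t=V$ is at least the integral of this lower bound, which is $(1-c)^2\beta/(2n)=c\beta/n$. This holds for every $i$. When all values equal $V$, revenue is therefore at most $mV-c\beta$, a contradiction.
\end{proof}

The same proof applies to the expected allocations and payments of a randomized mechanism that respects budgets. At truthful announcements, Clinch-Cut is within a small constant factor of this bound in large markets.

\begin{proposition}\label{p:truth}
If $k=R^*/\bm>1$, truthful announcements in Clinch-Cut raise at least $R^*-(1-1/k)^{k-1}\bm$.
\end{proposition}

\begin{proof}
We have $\tau\ge p^*$, so revenue is at least $\rho(p^*)$. Let $t<p^*$. Active bidders satisfy $a_i=(b_i-E)^+\le b_i(1-E/\bm)^+$, and the others have $a_i=0$. Since $D\ge R^*$,
\[
t\rho'\ge\rho-D\Bigl(1-\frac E{\bm}\Bigr)^+=\min\Bigl\{\rho,\;E\Bigl(\frac D{\bm}-1\Bigr)\Bigr\}\ge\min\{\rho,(k-1)(R^*-\rho)\}.
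\]
The solution with equality throughout is $mt$ up to $t_0=(R^*-\bm)/m$, and $R^*-\bm(t_0/t)^{k-1}$ afterwards. Comparing $\rho$ with it at $t=p^*$ gives the claim.
\end{proof}

\section{Conclusion and Discussion}

Under the solution concept of HRS, near Pareto optimality can be made exact, and the revenue loss can be reduced from $\bm$ to about $\bm^2/(2R^*)$. Among mechanisms satisfying (A1)--(A4), no robust guarantee is better. The results also support the premise of HRS in a strong form. In large markets, an auctioneer who lets bidders overstate their budgets has a better worst-case revenue than any individually rational truthful mechanism provides.

Like the guarantees of HRS, ours concern pure equilibria with complete information. A bidder who is unsure of her rivals' announcements runs a risk when she overstates her budget. If this risk keeps everyone truthful, the relevant results are Theorem~\ref{t:truth} and Proposition~\ref{p:truth}. They place the best worst-case loss in large markets between $(2-\sqrt3)\bm\approx0.268\,\bm$ and $\bm/e\approx0.368\,\bm$. We have not closed this gap. We also do not know whether (A4) can be dropped from Theorem~\ref{t:lb}(a).

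\section{Appendix}

\subsection{Proof of Proposition \ref{p:path}}

(a) In terms of $y=\rho/t$, equation (\ref{e:ode}) reads
\[
y'=-t^{-2}\sum_i\bigl(ty-D_{-i}(t)\bigr)^+ .
\]
The right side is nonpositive, piecewise continuous in $t$, and Lipschitz in $y$ with constant $n/t$. It vanishes at $y=0$. Since $n\ge2$, it also vanishes at $y=m$ for small $t$. So there is a unique solution that starts at $m$, and it stays in $(0,m]$. Raising an announcement weakly raises every $D_{-i}$, and hence the right side. By the comparison theorem for scalar differential equations, it weakly raises $\rho$.

The minimum defining $\tau$ exists because $D$ is right-continuous, exceeds $\rho$ near zero, and eventually vanishes. We show that $\tau$ is an announced value after proving (b).

(b) Let $t<\tau$, so that $0<E<D$. Active bidders have $a_i=(b_i-E)^+$, and the others have $a_i=0$. Equation (\ref{e:ode}) gives $t\rho'=\rho-\sum_ia_i$. Substituting $\rho=D-E$ gives (\ref{e:slope}).

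If all active budgets are below $E$, the right side of (\ref{e:slope}) is $D-E>0$. Otherwise one term of the sum equals $E$, and any further terms are positive. This proves the claims about $\rho$. Since $D_{-i}$ is nonincreasing, $a_i$ is nondecreasing.

If $a_i(t)>0$, then $tq_i=a_i+g_i=mt-G_{-i}-D_{-i}$. If $a_i(t)=0$, monotonicity gives $g_i(t)=0$, and both sides of (\ref{e:q}) vanish.

Suppose now that $\tau$ is not an announced value. Then $D$ is constant near $\tau$, and $E(\tau)=0$. Just below $\tau$, (\ref{e:slope}) gives $tE'\ge-nE$, so $t^nE$ is positive and nondecreasing. This is a contradiction.

(c) The rivals of $i$ together pay between $D_{-i}(\tau)$ and $D_{-i}(\tau-)$, and all payments sum to $\rho(\tau)$. This gives the bounds on $p_i$. For $t<\tau$, the definitions give
\[
x_i-q_i(t)=\frac{p_i-a_i(t)}\tau+\int_t^\tau\frac{a_i(z)-a_i(t)}{z^2}\,dz\ \ge0 .
\]
For $t<t'\le\tau$, both $p_i$ and $a_i(z)$ with $z\in[t',\tau)$ are at least $a_i(t'-)$. So the right side is at least $(a_i(t'-)-a_i(t))/t'$. If $a_i(t)>0$, this is at least $(\rho(t')-\rho(t))/t'$. \qed

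\subsection{Proof of Proposition \ref{p:basic}}

We begin with Clinch-Cut.

\begin{itemize}
\item \emph{Property (A1).} If $p_i=0$, then $a_i=0$ on $(0,\tau)$ by Proposition~\ref{p:path}, so $x_i=0$. Hence every winner has $v_i\ge\tau$, and she pays $p_i\le\tau x_i\le v_ix_i$. All bidders with $v_i>\tau$ pay their budgets, and all units are sold.

\item \emph{Property (A3).} If $b_j>mv_j$, then $\tau\ge v_j$, and $a_i=0$ below $v_j$ for all $i\ne j$. Since $a_i\le p_i$ on $(0,\tau)$, we get $x_i=p_i/\tau+\int_{v_j}^\tau a_i(t)t^{-2}dt\le p_i/v_j$.

\item \emph{Misreporting a value.} Fix the announced budget $b_i$ and the rivals' announcements. Let $H$ exceed all the values under consideration, and use bars for the run in which $i$ announces $H$. Put $A(t)=\bar a_i(t)$ for $t<\bar\tau$, and $A(t)=b_i$ for $t\ge\bar\tau$. This function is nondecreasing. We claim that announcing $w<H$ gives an outcome $(x,p)$ with
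\[
A(w-)\le p\le A(w),\qquad x=\frac pw+\int_0^w\frac{A(t)}{t^2}\,dt .
\]
Indeed, $\rho=\bar\rho$ on $(0,w]$. If $w>\bar\tau$, then $\tau=\bar\tau$ and $p=b_i$, and the claim follows. If $w\le\bar\tau$, then $\tau\ge w$. When $\tau=w$, the claim follows from Proposition~\ref{p:path}(c) and $p\le b_i$. When $\tau>w$, we have $x=p=0$ and $A=0$ on $(0,w)$.

For a true value $v$, the claim gives
\[
vx-p=v\int_0^v\frac{A(t)}{t^2}\,dt+v\int_v^w\frac{A(t)-p}{t^2}\,dt .
\]
The last term is nonpositive because $A$ is nondecreasing, and it is zero for $w=v$. So the true value maximizes $vx-p$. This proves (A4).

\item \emph{Understating a budget.} It now suffices to show that raising $b_i$ weakly raises $A$. Use tildes for the run with value $H$ and the larger budget. For $t\ge\tilde\tau$ we have $\tilde A(t)\ge b_i\ge A(t)$. For $t<\tilde\tau$, put $z=\min\{t,\bar\tau\}$. Then
\[
\tilde A(t)\ge\tilde a_i(z)\ge\bar a_i(z)\ge A(t).
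\]
The middle step is Proposition~\ref{p:path}(a). In the last step, if $z=\bar\tau$, then $\bar\tau<\tilde\tau\le H$, so $i$ is active at $\bar\tau$ and $\bar a_i(\bar\tau)\ge b_i$. Thus no announcement with a budget at most the true one beats the truth, which includes (A2).

\item \emph{Revenue.} Use tildes for any higher profile of announcements. If $\tilde\tau\ge\tau$, then $\tilde\rho(\tilde\tau)\ge\tilde\rho(\tau)\ge\rho(\tau)$. Otherwise $\tilde\rho(\tilde\tau)\ge\tilde D(\tilde\tau)\ge D(\tau-)\ge\rho(\tau)$.
\end{itemize}

We turn to Sort-Cut. It lays the budgets end to end in nonincreasing order of value. Its pricing function $\alpha$ equals $v_l$ on the segment of bidder $l$, and equals the floor price after the last segment. Given a cut-point $c$, each bidder spends the part of her segment that lies before $c$. She buys at the successive prices given by $\alpha$, starting from $c$ or from the end of her own segment, whichever is later. The cut-point is chosen so that $m$ units are sold.

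Property (A1) holds by construction, and (A2) is Propositions 3--5 of HRS. For (A3), suppose that $b_j>mv_j$. At price $v_j$, the unspent budget of $j$ buys more than $m-x_j$ units. So no rival gets past the segment of $j$.

For (A4), note that all announcements above $V$ give bidder $i$ the same outcome as announcing $V$ and being ranked first. The quantity sold is continuous in her value, and continuous and strictly increasing in $c$ (HRS, Proposition 1). So as her announcement increases to $V$, her outcome converges to that of announcing $V$ and being ranked last in the tie. It therefore suffices to show that $Vx_i-p_i$ does not depend on the order within the tie.

Let $Y$ be the total budget of the tied bidders. For $c\ge Y$ their order is irrelevant. For $c<Y$, each tied bidder $l$, whatever her rank, has
\[
Vx_l-p_l=\int_0^{(c+b_l-Y)^+}\Bigl(\frac V{\alpha(Y+y)}-1\Bigr)dy .
\]
The quantity sold is $(c+\sum_l(Vx_l-p_l))/V$, so it does not depend on the order either. Hence neither does the cut-point, and the claim follows. \qed

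\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Abrams, Z. (2006). Revenue maximization when bidders have budgets. \emph{Proceedings of SODA}, 1074--1082.

Ausubel, L. M. (2004). An efficient ascending-bid auction for multiple objects. \emph{American Economic Review} 94, 1452--1475.

Baisa, B. (2018). An efficient auction for budget constrained bidders with multi-dimensional types. Working paper, Amherst College.

Bhattacharya, S., V. Conitzer, K. Munagala, and L. Xia (2010). Incentive compatible budget elicitation in multi-unit auctions. \emph{Proceedings of SODA}. arXiv:0904.3501.

Borgs, C., J. Chayes, N. Immorlica, M. Mahdian, and A. Saberi (2005). Multi-unit auctions with budget-constrained bidders. \emph{Proceedings of ACM EC}, 44--51.

Dobzinski, S., R. Lavi, and N. Nisan (2012). Multi-unit auctions with budget limits. \emph{Games and Economic Behavior} 74, 486--503. Preliminary version in FOCS 2008.

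Dubey, P. (1982). Price-quantity strategic market games. \emph{Econometrica} 50, 111--126.

Goel, G., V. Mirrokni, and R. Paes Leme (2013). Clinching auctions with online supply. \emph{Proceedings of SODA}. arXiv:1210.1456.

Hafalir, I. E., R. Ravi, and A. Sayedi (2009). Multi-unit auctions with budget constraints. arXiv preprint, whose numbering we follow. Published as: A near Pareto optimal auction with budget constraints, \emph{Games and Economic Behavior} 74 (2012), 699--708.

Hurwicz, L. (1979). Outcome functions yielding Walrasian and Lindahl allocations at Nash equilibrium points. \emph{Review of Economic Studies} 46, 217--225.

Vickrey, W. (1961). Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance} 16, 8--37.

\endgroup
\end{document}
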